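# NECESSARY AND SUFFICIENT CONDITIONS FOR THE CONSISTENCY OF AN ESTIMATE OF CHIU

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Devroye (1994) found densities for which the kernel estimate with the plug-in bandwidth of Chiu (1991) is not consistent. For densities with a finite logarithmic moment of some order greater than one, we give necessary and sufficient conditions for the expected $L_1$ error to tend to zero, to stay away from zero, and to tend to two. If in addition the characteristic function $\varphi$ has nonincreasing modulus on $[0,\infty)$, consistency is equivalent to $|\varphi(t)|=o(t^{-1/2}(\log t)^{2/5})$. We also find the smallest order of logarithmic moment that can replace the first moment in Devroye's theorem.

KEYWORDS AND PHRASES. Kernel density estimate, plug-in bandwidth, $L_1$ consistency, empirical characteristic function, level crossing.

MATHEMATICS SUBJECT CLASSIFICATIONS: Primary 62G07; secondary 62G20, 60E10.

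## Introduction.

In this paper we ask exactly when the plug-in method of Chiu (1991) is consistent. Let $X,X_1,\ldots,X_n$ be independent, with density $f$ and characteristic function $\varphi$. Let $K$ be a symmetric density with $\int K^2<\infty$ and $\sigma^2=\int x^2K<\infty$. With $K_h(x)=K(x/h)/h$, put
$$f_{nh}(x)=\frac1n\sum_{l=1}^nK_h(x-X_l),\qquad \varphi_n(t)=\frac1n\sum_{l=1}^ne^{itX_l}.$$
Fix $\kappa>1$ (Chiu takes $\kappa=3$), and let $\Lambda$ be the first $t>0$ with $|\varphi_n(t)|^2\le\kappa/n$. For $n>\kappa$ it is positive and, by Kronecker's theorem, almost surely finite. Chiu's bandwidth is
$$H=\left(\frac{\int K^2}{\sigma^4nC}\right)^{1/5},\qquad C=\frac1\pi\int_0^\Lambda t^4\left(|\varphi_n(t)|^2-\frac1n\right)dt.$$
Write $J_n(h)=\int|f_{nh}-f|$ and $J_n=J_n(H)$, so that $0\le J_n\le2$. The method is *consistent* for $f$ if $\mathbb EJ_n\to0$. We say that $f$ has a *logarithmic moment of order* $p$ if $\mathbb E\log^p(e+|X|)<\infty$.

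The following work bears on the question.

A. Chiu (1991) analyzed his selectors for smooth densities, under decay conditions on $|\varphi|$.

B. Devroye (1994) proved that $nH\to0$ in probability, and hence $\liminf\mathbb EJ_n>0$, if $\mathbb E|X|<\infty$ and $\varphi$ is real and unimodal with $\varphi(t)\sim t^{-c}$, $c<1/2$. This is the closest earlier result, and we know of no later improvement of it.

C. Sharp peaks also defeat other selectors. See Devroye (1989) for cross-validation and Mildenberger (2011) for the discrepancy principle.

D. Politis (2003) and Duval and Kappus (2018) cut off $|\varphi_n|$ at levels of order $\sqrt{\log n/n}$, where upper bounds on $|\varphi_n-\varphi|$ can control the cutoff. Chiu's level is below the uniform error, so one must also decide when the noise pushes $\varphi_n$ into a small disc. A related problem, the first zero of the real part of $\varphi_n$, was studied by Heathcote and Hüsler (1990).

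E. Logarithmic tail conditions in the theory of $\varphi_n$ go back to Csörgő (1981) and Marcus (1981). Coca (2018) has concentration inequalities under a logarithmic moment of order greater than one.

Our main result, Theorem 4, characterizes consistency among all densities with a logarithmic moment of order greater than one. It also characterizes each of the two conclusions in B. The function $\varphi$ may be complex, may oscillate and may vanish. Theorem 5 shows that B remains true with a logarithmic moment of order $4c/(5-6c)$, and with no smaller order. Theorem 6 extends these results to Chiu's stabilized method, which Devroye left aside, for kernels with a unimodal Fourier transform.

## Three inequalities for empirical characteristic functions.

The first inequality keeps $\varphi_n$ near $\varphi$. It is of the kind mentioned in E, and its proof uses standard tools. Define
$$p_1=\mathbb P\{|X|\le e^2\},\qquad p_r=\mathbb P\{\exp(2^{r-1})<|X|\le\exp(2^r)\}\quad(r\ge2),$$
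$$b_n=\sum_{r\ge1}\min\left(2p_r,\ 10\sqrt{2^rp_r/n}\right).$$

THEOREM 1. *For every interval $I$ of length one and every $y>0$,*
$$\mathbb P\left\{\sup_I|\varphi_n-\varphi|\ge b_n+y/\sqrt n\right\}\le e^{-y^2/2}.$$
*Suppose that $f$ has a logarithmic moment of order $p$. If $p>1$, then $\sum_r\sqrt{2^rp_r}<\infty$. If $0<p<1$, then $b_n=o(n^{-p/(1+p)})$.*

PROOF. Let $q=2^r$ and $S(t)=\sum_{l\le\nu}\epsilon_le^{itx_l}$, where $|x_l|\le e^q$ and the $\epsilon_l$ are independent random signs. By Khintchine's inequality, the $L_q$ norms of $S(t)$ and $S'(t)$ are at most $\sqrt{q\nu}$ and $e^q\sqrt{q\nu}$. Also,
$$\sup_I|S|^q\le\int_I|S|^q+q\int_I|S|^{q-1}|S'|.$$
Hölder's inequality now gives
$$\mathbb E\sup_I|S|\le(1+qe^q)^{1/q}\sqrt{q\nu}\le5\sqrt{q\nu}.$$

Split $\varphi_n-\varphi$ according to the ranges of $|X|$ that define the $p_r$. By symmetrization, the expected supremum of the $r$-th part is at most $10\sqrt{2^rp_r/n}$. It is also at most $2p_r$. Hence $\mathbb E\sup_I|\varphi_n-\varphi|\le b_n$. Changing one observation changes the supremum by at most $2/n$, so the bounded difference inequality (McDiarmid, 1989) gives the first claim.

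A logarithmic moment of order $p$ implies $p_r=o(2^{-rp})$. This settles the case $p>1$. For $p<1$, use the second term of the minimum when $2^r\le n^{1/(1+p)}$, and the first otherwise. □

The next two theorems go in the opposite direction and need no moments. The first says that if $|\varphi|$ is small in many places, then $\varphi_n$ comes very close to zero in one of them. From here on, $c_0=1/320$.

THEOREM 2. *For every density $f$ there is a constant $A$ with the following property. Let $1\le j\le n^2$, let $k_1,\ldots,k_j$ be distinct positive integers, and let $t_l\in[k_l-1,k_l]$ satisfy $n|\varphi(t_l)|^2\le c_0\log(1+j)$ for all $l\le j$. Then*
$$\mathbb P\left\{\min_{l\le j}n|\varphi_n(t_l)|^2>1\right\}\le\frac{A}{\log(1+j)}.$$

PROOF. We may assume that $j$ is large. Choose a bounded set $E$, on which $f$ is bounded, with $\mathbb P\{X\in E\}\ge1/2$. Let $\psi$ be the characteristic function of $X$ given $X\in E$. By Plancherel's theorem, $\psi$ and $\psi'$ are square integrable. Therefore
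$$\sum_{k\in\mathbb Z}\sup_{[k-1,k]}|\psi|^2\le\int\left(|\psi|^2+2|\psi\psi'|\right)<\infty.\tag{1}$$

Let $\mathcal F$ record which observations fall in $E$, and the values of the others. If $\nu$ observations fall in $E$, then
$$\sqrt n\varphi_n(t)=a(t)+\sqrt{\nu/n}\,S(t),\qquad S(t)=\frac1{\sqrt\nu}\sum_{X_l\in E}\left(e^{itX_l}-\psi(t)\right),$$
where $a(t)=\mathbb E\{\sqrt n\varphi_n(t)\mid\mathcal F\}$. By Jensen's inequality, $\mathbb E|a(t)-\sqrt n\varphi(t)|^2\le1$.

Call $t_l$ good if $|a(t_l)|\le2\sqrt{c_0\log(1+j)}$. By the inequalities of Markov and Hoeffding, at least $j/2$ of the points are good and $\nu\ge n/4$, except on an event of probability at most
$$\frac{2}{c_0\log(1+j)}+e^{-n/8}.$$
We work outside this event, conditionally on $\mathcal F$.

Let $\mu$ be the law on $\mathbb C=\mathbb R^2$ with density $e^{-|z|^2}/\pi$. Each entry of the covariance matrix of $(S(s),S(t))\in\mathbb R^4$ differs from the corresponding entry for $\mu\times\mu$ by at most
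$$\rho(s,t)=|\psi(s)|+|\psi(t)|+|\psi(2s)|+|\psi(2t)|+|\psi(s+t)|+|\psi(s-t)|.$$
We use the Berry–Esseen theorem for convex sets (Bentkus, 2003). For the normalized sum of $\nu$ i.i.d. centered vectors $Y_l\in\mathbb R^d$ with identity covariance, it bounds the error of the normal approximation by $400d^{1/4}\mathbb E|Y_1|^3/\sqrt\nu$. It follows that, uniformly over convex sets $D\subset\mathbb R^4$,
$$\mathbb P\{(S(s),S(t))\in D\mid\mathcal F\}=(\mu\times\mu)(D)+O\left(\rho(s,t)+n^{-1/2}\right).\tag{2}$$
Indeed, (2) is trivial if $\rho\ge1/16$. Otherwise the covariance matrix has its eigenvalues in $[1/4,3/4]$, and by Pinsker's inequality the centered normal law with that covariance is within $O(\rho)$ of $\mu\times\mu$ in total variation.

For good $t$, the disc $D_t=\{z:|a(t)+\sqrt{\nu/n}\,z|\le1\}$ has radius at least one. Its center has modulus at most $4\sqrt{c_0\log(1+j)}$. Thus
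$$\mu(D_t)\ge\exp\left(-2-32c_0\log(1+j)\right)=e^{-2}(1+j)^{-1/10}.$$

Let $U$ be the average of $1\{S(t)\in D_t\}-\mu(D_t)$ over the good points. For fixed $s$, each of the families $(t_l)$, $(2t_l)$, $(s+t_l)$, $(s-t_l)$ has at most three members in any unit interval. By (1) and the Cauchy–Schwarz inequality, the average of $\rho$ over all pairs of good points is $O(j^{-1/2})$. Applying (2) to $D_s\times D_t$, $D_s\times\mathbb C$ and $\mathbb C\times D_t$, we obtain
$$\mathbb E\{U^2\mid\mathcal F\}=O(j^{-1/2}+n^{-1/2})=O(j^{-1/4}).$$
If no good $t$ has $S(t)\in D_t$, then $|U|\ge e^{-2}(1+j)^{-1/10}$. By Chebyshev's inequality, this has conditional probability $O(j^{-1/20})$. □

Theorem 2 does not cover a bounded number of deep dips of $|\varphi|$. To handle these, we show that whenever $\varphi_n$ has a fair chance of staying away from zero, the characteristic function of some nearby density stays away from zero as well. For a density $g\le2f$, write $\hat g$ for its characteristic function, and put
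$$\chi^2(g)=\int_{f>0}\frac{(g-f)^2}{f}.$$
Note that $|\hat g-\varphi|\le\int|g-f|\le\chi(g)$.

THEOREM 3. *For every $\epsilon>0$ there are $R$ and $n_0$, depending only on $\epsilon$, with the following property. Let $f$ be any density, $I$ any compact interval, and $n\ge n_0$. If*
$$\mathbb P\left\{\min_I n|\varphi_n|^2>1\right\}\ge\epsilon,$$
*then there is a density $g\le2f$ with $n\chi^2(g)\le R^2$ and $\min_In|\hat g|^2\ge1/64$.*

PROOF. Choose an integer $m$, and then $R$, so that $e^{-m/32}+2m/R^2\le\epsilon/2$. Let $\mathcal H$ be the real Hilbert space of functions $u$ with $\|u\|^2=\int u^2f<\infty$ and $\int uf=0$. Put
$$a_t=\sqrt n\varphi(t),\qquad V_tu=\int e^{itx}u(x)f(x)\,dx.$$
Then $|V_tu|\le\|u\|$. Let $E_t$ be the span of the centered versions of $\cos tx$ and $\sin tx$. The map $V_t$ vanishes on $E_t^\perp$. We claim that, for $n\ge n_0$,
$$\text{some }u\text{ with }\|u\|\le R\text{ has }|a_t+V_tu|>1/4\text{ for all }t\in I.\tag{3}$$

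Suppose not. We construct finite sets $\emptyset=S_0\subset S_1\subset\cdots\subset S_m\subset I$, and write $\mathcal H_r=\sum_{t\in S_r}E_t$. Given $S_r$, take a smallest $1/4$-net of the ball of radius $R$ in $\mathcal H_r$. For each point $u$ of the net, add to $S_r$ one $t$ with $|a_t+V_tu|\le1/4$. This defines $S_{r+1}$. The size of $S_m$ is bounded in terms of $m$ and $R$, and
$$\min_{t\in S_{r+1}}|a_t+V_tu|\le1/2\qquad(u\in\mathcal H_r,\ \|u\|\le R).\tag{4}$$

Let $W$ be a standard normal vector in $\mathcal H_m$. We reveal at most two of its coordinates at a time, starting from $F_0=\{0\}$. Given $F_r\subset\mathcal H_r$, let $u_r$ be the projection of $W$ on $F_r$. Let $t_r$ be the smallest minimizer of $|a_t+V_tu_r|$ over $S_{r+1}$, and put $F_{r+1}=F_r+E_{t_r}$.

By induction, given $u_0,\ldots,u_r$, the vector $W-u_r$ is standard normal in $\mathcal H_m\ominus F_r$. Hence $u_{r+1}-u_r$ is conditionally standard normal in $F_{r+1}\ominus F_r$, which has dimension at most two. These increments are orthogonal. Therefore
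$$\mathbb E\|u_m\|^2\le2m,\qquad \mathbb P\{\|u_{r+1}-u_r\|>1/4\text{ for all }r<m\}\le e^{-m/32}.$$
Suppose that $\|u_m\|\le R$ and that $\|u_{r+1}-u_r\|\le1/4$ for some $r<m$. Then $\|u_r\|\le R$, and (4) gives
$$|a_{t_r}+V_{t_r}W|=|a_{t_r}+V_{t_r}u_{r+1}|\le3/4.$$
Consequently,
$$\mathbb P\left\{\min_{t\in S_m}|a_t+V_tW|>3/4\right\}\le\epsilon/2.$$

The vector $(\sqrt n(\varphi_n(t)-\varphi(t)))_{t\in S_m}$ is a normalized sum of bounded i.i.d. vectors, and has the same covariance as $(V_tW)_{t\in S_m}$. Fix a smooth nondecreasing $\theta$ that equals $0$ on $[0,3/4]$ and $1$ on $[1,\infty)$. The third derivatives of $z\mapsto\prod_{t\in S_m}\theta(|a_t+z_t|)$ are bounded independently of the $a_t$. Lindeberg's replacement argument thus gives
$$\mathbb P\left\{\min_{S_m}n|\varphi_n|^2>1\right\}\le\epsilon/2+O(n^{-1/2}),$$
with a constant depending only on $\epsilon$. For large $n$ this contradicts the hypothesis, and (3) follows.

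Take $u$ as in (3), and put $u'=u1\{|u|\le\sqrt n/2\}$ and $v=u'-\int u'f$. Then $\|v\|\le R$ and
$$\left|\int u'f\right|\le\int|u-u'|f\le2R^2/\sqrt n.$$
After increasing $n_0$, we have $|v|\le\sqrt n$ and $\int|u-v|f\le1/8$. The density $g=(1+v/\sqrt n)f$ has the required properties, since $\sqrt n\hat g(t)=a_t+V_tv$. □

## The main result.

For a density $g$ and an integer $T\ge1$, let
$$m_1(g,T)\le\cdots\le m_T(g,T)$$
be the minima of $|\hat g|$ on $[0,1],\ldots,[T-1,T]$, arranged in increasing order. We say that $g$ *clears $T$ at level $n$* if
$$n\,m_j(g,T)^2\ge\log(1+j),\qquad 1\le j\le T.$$
Every density clears $0$. A density that clears $T$ also clears all smaller integers.

For $L\ge0$, let $\tau_n(L)$ be the largest integer cleared at level $n$ by some density $g\le2f$ with $n\chi^2(g)\le L$. It is less than $e^n$. For $L=0$ the only candidate is $f$ itself. Finally, define the nonrandom quantities
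$$G(T)=\int_0^Tt^4|\varphi(t)|^2dt,\qquad Q_n(L)=\frac{G(\tau_n(L))}{n^4}.$$

THEOREM 4. *Let $f$ have a logarithmic moment of some order $p>1$. Then:*

*(i) $\mathbb EJ_n\to0$ if and only if $Q_n(L)\to0$ for every $L\ge0$.*

*(ii) $\liminf\mathbb EJ_n>0$ if and only if $\liminf Q_n(L)>0$ for some $L\ge0$.*

*(iii) $\mathbb EJ_n\to2$ if and only if $Q_n(0)\to\infty$. This is also equivalent to $nH\to0$ in probability.*

*The "if" part of (i) and the "only if" parts of (ii) and (iii) hold for every density.*

The criteria involve neither $K$ nor $\kappa$. In this class of densities, therefore, no choice of the constant $\kappa$ can repair a failure. Two consequences are easy to apply.

COROLLARY 1. *The method is consistent for every density with $G(T)=o(T^4(\log T)^{4/5})$. This includes all square integrable densities, and all densities with $|\varphi(t)|=o(t^{-1/2}(\log t)^{2/5})$. No moment is required.*

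COROLLARY 2. *Let $f$ have a logarithmic moment of some order $p>1$, and let $|\varphi|$ be nonincreasing on $[0,\infty)$. The method is consistent if and only if*
$$|\varphi(t)|=o\left(t^{-1/2}(\log t)^{2/5}\right)\qquad(t\to\infty).$$
*For integers $T\ge1$, put $\Gamma(T)=|\varphi(T)|^8G(T)/\log^4(1+T)$. Then $\liminf\mathbb EJ_n>0$ if and only if $\liminf\Gamma(T)>0$, and $\mathbb EJ_n\to2$ if and only if $\Gamma(T)\to\infty$.*

EXAMPLES. Devroye's example is the symmetrized gamma law, $\varphi(t)=(1+t^2)^{-a}$, with $a<1/4$. His range is exact: $\mathbb EJ_n\to2$ for $a<1/4$, and $\mathbb EJ_n\to0$ for $a\ge1/4$. At $a=1/4$ we have $\int f^2=\infty$, so square integrability is not the dividing line.

Next, let $\varphi(t)=t^{-1/2}(\log t)^b$ for $t\ge t_1$, with $\varphi$ even, linear on $[0,t_1]$, and $\varphi(0)=1$. For large $t_1$ this is a Pólya characteristic function, and $\mathbb P\{|X|>x\}=O(1/x)$. Here $\Gamma(T)\sim\frac14(\log T)^{10b-4}$. The expected error tends to $0$ for $b<2/5$ and to $2$ for $b>2/5$. At $b=2/5$ it stays away from $0$ and does not tend to $2$.

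THE ROLE OF $L$. One cannot restrict (i) and (ii) to $L=0$. Let $0<a<1/4$, $\lambda=1/(1+2e^{-3/2})$, and
$$\varphi(t)=(1+t^2)^{-a}\left(1-\lambda+\lambda(1-t^2)e^{-t^2/2}\right).$$
This is the characteristic function of an even density with all moments finite. Its only positive zero is $\sqrt3$. Thus $\tau_n(0)\le1$ and $Q_n(0)\to0$.

Now take $g(x)=(1+bn^{-1/2}\sin(\sqrt3x))f(x)$, so that $n\chi^2(g)\le b^2$ and
$$\hat g(t)=\varphi(t)+\frac{ib}{2\sqrt n}\left(\varphi(t-\sqrt3)-\varphi(t+\sqrt3)\right).$$
For a large constant $b$ and all large $n$, we have $n|\hat g|^2\ge1$ on $[1,2]$. Elsewhere $|\hat g(t)|$ is at least a constant times $(1+t)^{-2a}$. So for each $0<\beta<1/(4a)$ and large $n$, $g$ clears $\lfloor n^\beta\rfloor$ at level $n$. As $G(T)$ is of order $T^{5-4a}$, we get $Q_n(b^2)\to\infty$, and hence $\liminf\mathbb EJ_n>0$.

WHAT IS NOT COVERED. We do not treat almost sure convergence. For densities with no logarithmic moment of order greater than one, Theorem 4 gives only one direction of each criterion. Theorem 5 below shows that the other direction can then fail.

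We prove Theorem 4 through five lemmas. The first is a variant of known facts about data-based bandwidths (Devroye and Györfi, 1985).

LEMMA 1. *Let $f$ be any density, and let $H$ be any data-based bandwidth that tends to zero in probability. Along any subsequence, $\mathbb EJ_n(H)\to0$ if and only if $nH\to\infty$ in probability, and $\mathbb EJ_n(H)\to2$ if and only if $nH\to0$ in probability.*

PROOF. By Devroye (1983), a nonrandom sequence $h$ has $\mathbb EJ_n(h)\to0$ if and only if $h\to0$ and $nh\to\infty$. This also holds along subsequences, since missing terms can be set to $n^{-1/2}$. We examine three ranges of $h$, determined by constants $0<\eta<M$.

Let $h\le\eta/n$. The union of the intervals $[X_l-h/\sqrt\eta,X_l+h/\sqrt\eta]$ has length at most $2\sqrt\eta$. Its mass under $f_{nh}$ is at least $\int_{|x|\le1/\sqrt\eta}K$. Hence $\inf_{h\le\eta/n}J_n(h)\to2$ as $\eta\to0$, uniformly in $n$ and in the sample.

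Let $M/n\le h\le1/M$, and put $b=\sqrt M/n$. Then
$$J_n(h)\le\int|K-K*K_{b/h}|+J_n(b)+\int|f*K_h-f|,$$
and $b/h\le M^{-1/2}$. Therefore
$$\lim_{M\to\infty}\limsup_{n\to\infty}\mathbb E\sup_{M/n\le h\le1/M}J_n(h)=0.$$

Finally, let $h=u/n$ with $u$ fixed. The quoted theorem gives $\liminf\mathbb EJ_n(u/n)>0$. Choose $\delta>0$ and a bounded set $S$ of measure $|S|>0$ on which $K\ge\delta$. If some $X_l$ lies in $x-hS$, then $f_{nh}(x)\ge\delta/u$. At Lebesgue points of $f$, the probability of this tends to $1-e^{-u|S|f(x)}$. Since $J_n(h)=2-2\int\min(f_{nh},f)$, Fatou's lemma gives $\limsup\mathbb EJ_n(u/n)<2$.

By the bounded difference inequality, $J_n(u/n)-\mathbb EJ_n(u/n)\to0$ in probability. Moreover, $|J_n(u/n)-J_n(v/n)|\le\int|K_u-K_v|$. By compactness, there is $\delta'>0$ such that, with probability tending to one, $\delta'\le J_n(h)\le2-\delta'$ for all $h\in[\eta/n,M/n]$.

Since $\mathbb P\{H>1/M\}\to0$, the three ranges together give the lemma. □

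For $x>0$, let $T_n(x)$ be the least positive integer $T$ with $G(T)+T^5/n\ge xn^4$. Then $T_n(x)\to\infty$ and $T_n(x)=O(n)$. The Riemann–Lebesgue lemma gives $G(T)-G(T-1)=o(T^4)$, so that
$$G(T)+T^5/n=(x+o(1))n^4\qquad\text{for }T=T_n(x).\tag{5}$$
Put $P_n(x)=\mathbb P\{\Lambda>T_n(x)\}$. This is nonincreasing in $x$.

LEMMA 2. *For every density, and along any subsequence, $\mathbb EJ_n\to0$ if and only if $P_n(x)\to0$ for all $x>0$. Likewise, $\mathbb EJ_n\to2$ if and only if $P_n(x)\to1$ for all $x>0$, and this is equivalent to $nH\to0$ in probability.*

PROOF. Choose $t_0>0$ with $|\varphi|\ge1/2$ on $[0,t_0]$. Almost surely, $\varphi_n\to\varphi$ uniformly on this interval. Hence $\liminf C>0$ and $H\to0$. So Lemma 1 applies, and $(nH)^5$ is a constant multiple of $n^4/C$.

Write $T=T_n(x)$ and
$$G_n=\int_0^Tt^4|\varphi_n|^2dt,\qquad \xi=\frac n{T^5}\int_0^Tt^4|\varphi_n-\varphi|^2dt.$$
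Then $\mathbb E\xi\le1/5$. If $\Lambda\le T$, then
$$\pi C\le G_n\le2G(T)+2\xi T^5/n\le2(1+\xi)(x+o(1))n^4.$$
If $\Lambda>T$, then $T^5/n\le5G_n$ and $\pi C\ge(1-1/\kappa)G_n$. In that case
$$xn^4\le2G_n+(2\xi+1)T^5/n\le(7+10\xi)\frac{\kappa\pi C}{\kappa-1}.$$
The bound on $\mathbb E\xi$ is uniform in $n$ and $x$. Therefore $C/n^4\to0$ in probability exactly when $P_n(x)\to0$ for all $x$, and $C/n^4\to\infty$ in probability exactly when $P_n(x)\to1$ for all $x$. □

LEMMA 3. *For every $L$ there is $T_0$ such that, for all integers $T$ with $T_0\le T\le\tau_n(L)$,*
$$G(T)\ge\frac{T^5\log T}{200n}.$$

PROOF. Some $g$ with $|\hat g-\varphi|\le\sqrt{L/n}$ clears $T$ at level $n$. Take $j=\lceil T/2\rceil$ in the definition. On a subset of $[0,T]$ of measure at least $T/2$,
$$\sqrt n|\varphi|\ge\sqrt{\log(1+T/2)}-\sqrt L.$$
The integral of $t^4$ over this subset is at least $T^5/160$. □

LEMMA 4. *For every density and every $\epsilon>0$ there are an integer $M$ and a number $L$ with the following property. For each $x>0$ and all large $n$, the inequality $P_n(x)\ge\epsilon$ implies*
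$$\tau_s(L)\ge T_n(x)\quad\text{and}\quad Q_s(L)\ge\frac{x}{32M^4}\qquad(Mn\le s\le2Mn).$$

PROOF. Let $T=T_n(x)$, which is at most $n^2$ for large $n$. On $\{\Lambda>T\}$ we have $n|\varphi_n|^2>1$ throughout $[0,T]$. Let $R$ and $g$ be given by Theorem 3 for this interval. Choose $j_0$ so that
$$A/\log(1+j_0)<\epsilon,\qquad c_0\log(1+j_0)\ge4R^2.$$
Theorem 2 forces $n\,m_j(f,T)^2>c_0\log(1+j)$ for $j_0\le j\le T$. Since $m_j(g,T)\ge m_j(f,T)-R/\sqrt n$, we get
$$n\,m_j(g,T)^2\ge\frac{c_0}4\log(1+j)\qquad(j_0\le j\le T).$$
For $j<j_0$ we have $n\,m_j(g,T)^2\ge1/64$.

Take $M\ge\max(4/c_0,\,64\log(1+j_0))$ and $L=2MR^2$. For $Mn\le s\le2Mn$, the density $g$ clears $T$ at level $s$, and $s\chi^2(g)\le L$. Thus $\tau_s(L)\ge T$. Lemma 3 now gives $T^5/n=o(G(T))$, so that $G(T)\ge xn^4/2$ for large $n$. The bound on $Q_s(L)$ follows. □

The converse rests on a change of measure. It is the i.i.d. form of a familiar Cameron–Martin argument; see, for example, Aurzada and Dereich (2010).

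LEMMA 5. *Let $f$ have a logarithmic moment of order $p>1$, and let $0<\epsilon<1$. There is an integer $M$ such that, for each $L\ge0$, each $x>0$ and all large $n$,*
$$Q_{\lfloor n/M\rfloor}(L)\ge2xM^4\quad\text{implies}\quad P_n(x)\ge(1-\epsilon)^2e^{-2ML}.$$

PROOF. Put $B=10\sum_r\sqrt{2^{r+1}p_r}<\infty$. For every density $g\le2f$, the number $b_n$ computed from $g$ is at most $B/\sqrt n$. Choose $M$ with
$$\sqrt{M\log2}\ge2(B+\sqrt\kappa),\qquad\sum_{j\ge1}(1+j)^{-M/8}\le\epsilon.$$
Let $s=\lfloor n/M\rfloor$ and $T=T_n(x)$. By the hypothesis and (5), $G(\tau_s(L))>G(T)$ for large $n$. Hence some $g\le2f$ with $s\chi^2(g)\le L$ clears $T$ at level $s$.

If $\Lambda\le T$, then for some $j$, the unit interval corresponding to $m_j(g,T)$ contains a point at which
$$\sqrt n|\varphi_n-\hat g|\ge\sqrt{M\log(1+j)}-\sqrt\kappa\ge B+\tfrac12\sqrt{M\log(1+j)}.$$
Apply Theorem 1 to a sample from $g$ and sum over $j$. This gives $\mathbb P_g\{\Lambda>T\}\ge1-\epsilon$. By the Cauchy–Schwarz inequality,
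$$(1-\epsilon)^2\le P_n(x)\,(1+\chi^2(g))^n\le P_n(x)\,e^{2ML}.\qquad\square$$

PROOF OF THEOREM 4. (i) By Lemma 2, consistency fails exactly when $\limsup P_n(x)>0$ for some $x$. In that case Lemma 4 gives $\limsup Q_s(L)>0$ for some $L$. Conversely, if $\limsup Q_s(L)>0$, apply Lemma 5 with $\epsilon=1/2$, $n=Ms$ and $x$ small.

(ii) Suppose that $\liminf P_n(x)=0$ for all $x$. Choose increasing $n_k$ with $P_{n_k}(1/k)\le1/k$. Then $P_{n_k}(x)\to0$ for all $x$. Together with Lemma 2, this shows that $\liminf\mathbb EJ_n>0$ exactly when $\liminf P_n(x)>0$ for some $x$. The intervals $[Mn,2Mn]$ cover all large integers, so Lemma 4 gives the "only if" part. Lemma 5 gives the "if" part.

(iii) If $Q_n(0)\to\infty$, then Lemma 5 with $L=0$ and arbitrary $\epsilon$ shows that $P_n(x)\to1$ for all $x$. Now apply Lemma 2.

Conversely, let $Q_s(0)$ be bounded along a sequence of integers $s\to\infty$. Put $\tau=\tau_s(0)$ and $n=\lfloor c_0s\rfloor$. Lemma 3 gives $\tau=O(n)$. Hence $G(\tau)+\tau^5/n<xn^4$ for some constant $x$, and so $T=\tau+1$ is at most $T_n(x)$. Since $f$ does not clear $T$ at level $s$, there is $j\le T$ with
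$$n\,m_j(f,T)^2\le c_0\log(1+j).$$
If $j\to\infty$ along a subsequence, then Theorem 2 gives $P_n(x)\to0$ along it.

Otherwise there are points $t_n\in[0,T]$ for which $\sqrt n\varphi(t_n)$ is bounded. Pass to a subsequence on which $\sqrt n\varphi(t_n)$ converges and $t_n\to t_*\in[0,\infty]$. If $t_*=\infty$, then $\sqrt n\varphi_n(t_n)$ has a nondegenerate normal limit, by the Lindeberg theorem and the Riemann–Lebesgue lemma. If $t_*<\infty$, then $\varphi(t_*)=0$, and $\sqrt n\varphi_n(t_*)$ has a centered normal limit. Either limit gives positive mass to the open unit disc. As $T_n(x)\to\infty$, we get $\limsup P_n(x)<1$ along the subsequence.

In every case, Lemma 2 shows that $\mathbb EJ_n\not\to2$.

The moment condition entered only through Lemma 5, which proves the last statement of the theorem. □

PROOF OF COROLLARY 1. Let $T=\tau_n(L)$. Along subsequences on which $T$ is bounded, $Q_n(L)\to0$. Along subsequences on which $T\to\infty$, Lemma 3 gives
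$$Q_n(L)\le200^4\left(\frac{G(T)}{T^4(\log T)^{4/5}}\right)^5\to0.$$
If $\int f^2<\infty$, then $G(T)=o(T^4)$ by dominated convergence. The remaining case follows by integration. □

PROOF OF COROLLARY 2. If $\varphi$ has a zero, then it has compact support, and all claims follow from Corollary 1. Otherwise $N(T)=\log(1+T)/|\varphi(T)|^2$ increases to infinity, and $\Gamma=G/N^4$. The density $f$ clears $T$ at every level $n\ge N(T)$. Also, $G(T)/T^5$ is nonincreasing, so that $G(2T)\le32G(T)$.

For $n=\lceil N(T)\rceil$,
$$Q_n(0)\ge(1-o(1))\Gamma(T)\ge(1-o(1))\frac{(T|\varphi(T)|^2)^5}{5\log^4(1+T)}.$$
So the stated condition is necessary for consistency. It is sufficient by Corollary 1.

Given a large $n$, choose $T$ with $N(T)\le n<N(T+1)$. Then $Q_n(0)\ge\Gamma(T+1)/32$.

Given a large $T$, let $n=\lfloor N(T)/2\rfloor$. Since $m_{T+1}(f,2T)=|\varphi(T)|$, the inequality $\tau_n(L)\ge2T$ would imply
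$$\sqrt{\log(2+T)}\le\sqrt{\tfrac12\log(1+T)}+\sqrt L,$$
which is false for large $T$. Hence $Q_n(L)\le G(2T)/n^4\le(512+o(1))\Gamma(T)$.

We have shown that, for every $L$,
$$\tfrac1{32}\liminf\Gamma(T)\le\liminf Q_n(0)\le\liminf Q_n(L)\le512\liminf\Gamma(T).$$
Parts (ii) and (iii) of Theorem 4 finish the proof. □

## The moment condition.

Very heavy tails make $\varphi_n$ oscillate so fast that it reaches Chiu's level early. This can restore consistency. For the decay rates in Devroye's theorem, we can say exactly which logarithmic moments exclude it.

THEOREM 5. *Let $0<c<1/2$ and $p^*=4c/(5-6c)$.*

*(i) If $\inf_{t\ge0}(1+t)^c|\varphi(t)|>0$ and $f$ has a logarithmic moment of order $p^*$, then $\mathbb EJ_n\to2$.*

*(ii) For every $0<p<p^*$ there is a density with a logarithmic moment of order $p$ for which $\mathbb EJ_n\to0$, although $\varphi$ is real and unimodal and $\varphi(t)=t^{-c}$ for all large $t$.*

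As $c\uparrow1/2$, we have $p^*\uparrow1$. Thus no order $p<1$ would suffice in Theorem 4 or Corollary 2.

PROOF. Put $z=p^*/(1+p^*)=4c/(5-2c)<1/2$. This exponent also appears in Devroye's proof.

(i) Fix $x$, and let $T=\lceil Mn^{z/c}\rceil$. Now $G(T)$ is at least a constant times $T^{5-2c}\ge M^{5-2c}n^4$. So $T\ge T_n(x)$ if the constant $M$ is large. By Theorem 1 and a union bound,
$$\sup_{[0,T]}|\varphi_n-\varphi|\le b_n+O_{\mathbb P}\left(\sqrt{\log n/n}\right)=o_{\mathbb P}(n^{-z}).$$
On $[0,T]$, $|\varphi|$ is at least a constant times $n^{-z}$. Hence $P_n(x)\to1$, and Lemma 2 applies.

(ii) Choose $p<\gamma<p^*$. Let $Y$ have the density $(1-\cos x)/(\pi x^2)$, whose characteristic function is $(1-|t|)_+$. Let $S$ be independent of $Y$, with
$$\mathbb P\{S=\exp(-4^r)\}=\tfrac12(4^\gamma-1)4^{-\gamma r}\qquad(r=1,2,\ldots),$$
$$\mathbb P\{S>s\}=\min\left(\tfrac12,(1+c)s^{-c}\right)\qquad(s\ge1).$$
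Then $X=Y/S$ has a density and a logarithmic moment of order $p$. For $t\ge0$,
$$\varphi(t)=\mathbb E(1-t/S)_+=\int_0^1\mathbb P\{S>t/v\}\,dv.$$
This is decreasing, and equals $t^{-c}$ for large $t$.

Choose $\gamma/(1+\gamma)<w<w'<z$. Let $y$ be the least power of $4$ that is at least $n^{w/\gamma}$, and put
$$T=n^{w'/c},\qquad I=[T,T+e^{-2y}].$$
Call $X_l=Y_l/S_l$ large if $S_l\le e^{-4y}$. The other observations have $S_l\ge e^{-y}$. Let $k$ be the number of large observations, and let $Z(t)$ be the sum of $e^{itX_l}$ over the others. Each of the following holds with probability tending to one.

(a) The number $k$ lies between two positive constant multiples of $n^{1-w}$. Indeed, it is binomial with parameters $n$ and $y^{-\gamma}/2$. In particular, $k\log n=o(y)$, because $1-w<w/\gamma$.

(b) $|Z(T)|\le k$. Indeed, $\mathbb EZ(T)=n\varphi(T)=n^{1-w'}$, the variance of $Z(T)$ is at most $n$, and $w<w'<1/2$.

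(c) $\sup_I|Z(t)-Z(T)|\le n^3e^{-y}$. This holds as soon as $\max_l|Y_l|\le n^2$.

(d) With $D=n^3$, every combination $\sum a_lX_l$ of the large observations, with integers $|a_l|\le D$ not all zero, exceeds $e^{3y}$ in absolute value. Indeed, given the $S_l$, such a combination has a density bounded by $e^{-4y}$. So on the event in (a), the conditional probability of failure is at most $2(2D+1)^ke^{-y}\to0$.

Assume (a)–(d). Sums of $k\ge2$ unit complex numbers fill the disc of radius $k$. Hence there are angles $\theta_l$, indexed by the large observations, with $\sum e^{i\theta_l}=-Z(T)$. To approximate them, we use a quantitative form of the proof of Kronecker's theorem by Bohr and Jessen (1932). Let
$$F(u)=\sum_{|a|<D}(1-|a|/D)e^{iau}\ge0$$
be Fejér's kernel. With $l$ running over the large observations, put
$$\Pi(t)=\prod_lF(tX_l-\theta_l),\qquad\Delta(t)=\sum_l\left(1-\cos(tX_l-\theta_l)\right).$$

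The trigonometric sums $\Pi$ and $\Pi\Delta$ have constant terms $1$ and $k/D$. In each, the moduli of the coefficients add up to at most $2kD^k$. By (d), the average over $I$ of each nonconstant exponential has modulus at most $2e^{-y}$. By (a), the averages of $\Pi$ and $\Pi\Delta$ over $I$ are therefore $1+o(1)$ and $(1+o(1))k/D$.

It follows that some $t\in I$ has $\Delta(t)\le2k/D$. At this point,
$$n|\varphi_n(t)|\le|Z(t)-Z(T)|+\sum_l|e^{itX_l}-e^{i\theta_l}|\le n^3e^{-y}+\sqrt{2k\Delta(t)}=o(1).$$
Thus $\mathbb P\{\Lambda\le T+1\}\to1$. Finally,
$$G(T+1)+(T+1)^5/n=O(T^{5-2c})=O(n^{4w'/z})=o(n^4).$$
So for each $x$, we have $T+1<T_n(x)$ for large $n$. Hence $P_n(x)\to0$, and Lemma 2 gives consistency. □

## The stabilized method.

Let $\hat K$ be the characteristic function of $K$. Up to a term that is free of $h$, the stabilized criterion of Chiu (1991) is
$$\Psi(h)=\frac{\pi\int K^2}{nh}+\int_0^\Lambda\left(|\varphi_n(t)|^2-\frac1n\right)\left(1-\hat K(ht)\right)^2dt.$$
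Let $H^*$ be a measurable minimizer of $\Psi$ over $h>0$. If there is no minimizer, put $H^*=H$.

THEOREM 6. *Let $\hat K$ be nonincreasing on $[0,\infty)$, as it is for the normal kernel. Then Theorems 4 and 5 and both corollaries hold with $H^*$ in place of $H$.*

PROOF. It suffices to prove Lemma 2 for $H^*$. The integrand in $\Psi$ is nonnegative and nondecreasing in $h$. So for $h\ge h'$, we may bound $\Psi(h)-\Psi(h')$ from below by shortening the range of integration.

Shorten it first to the interval $[0,t_0]$ from the proof of Lemma 2. We find that, for each $\delta>0$, almost surely
$$\liminf_{n\to\infty}\ \inf_{h\ge\delta}\left(\Psi(h)-\Psi(n^{-1/2})\right)>0.$$
Hence a minimizer exists for large $n$, and $H^*\to0$.

From $1-\hat K(v)\le\sigma^2v^2/2$ we get
$$\frac{\pi\int K^2}{nH^*}\le\Psi(H)\le\frac{\pi\int K^2}{nH}+\frac{\pi\sigma^4H^4C}4=\frac54\cdot\frac{\pi\int K^2}{nH}.$$
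Thus $H^*\ge4H/5$. It follows that $nH^*\to\infty$ in probability if $P_n(x)\to0$ for all $x$. It also follows that $P_n(x)\to1$ for all $x$ if $nH^*\to0$ in probability.

For the two converses, define $u$ by $u^5=\pi\int K^2/(\sigma^4x)$. It is enough to show that, for each $x$,
$$\mathbb P\{\Lambda>T_n(x),\ nH^*>2u\}\to0.\tag{6}$$
We need only consider subsequences on which $P_n(x)$ stays away from zero. On these, Lemmas 3 and 4 and (5) show that $T=T_n(x)$ satisfies $T^5/n=o(n^4)$. Hence $T=o(n)$. By (5) and the bound $\mathbb E\xi\le1/5$,
$$n^{-4}\int_0^Tt^4\left(|\varphi_n|^2-1/n\right)dt\to x\qquad\text{in probability}.$$
Now shorten the range of integration to $[0,T]$, and use $1-\hat K(v)\sim\sigma^2v^2/2$ as $v\to0$. On $\{\Lambda>T\}$,
$$\inf_{h\ge2u/n}\left(\Psi(h)-\Psi(u/n)\right)\ge\frac{15}4\sigma^4u^4x-\frac{\pi\int K^2}u+o_{\mathbb P}(1)=\frac{11}4\sigma^4u^4x+o_{\mathbb P}(1).$$
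This proves (6), and Lemma 1 completes the proof. □
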